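\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Zs}{Z^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\Zsh}{\mathcal{Z}_{\mathrm{sh}}}
\newcolumntype{R}{>{\raggedright\arraybackslash}X}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{Clinical Dark Matter in a Two-Way Table}\\[4pt]
\large A one-identity proof that biological invariance is not identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background.} Shahin and colleagues proved that multisite health records cannot reveal whether latent physiology affects outcomes in the same way at every site. Their argument combines a lemma on kernels, a separate falsification theorem, and a calculation of site-specific posteriors.

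\noindent\textbf{Methods.} We cross-tabulate outcome against site twice, once given physiology and once given the learned representation. The second table is the conditional average of the first, and the hypotheses of the theorem become statements about the shapes and margins of the two tables.

\noindent\textbf{Results.} Every clause of the theorem, for discrete or continuous variables, follows from this observation and one line of calculation. Splitting a table recovers the companion result that a passed invariance test is inconclusive, under weaker hypotheses. One $2\times2$ determinant gives both the exact conditions for binary physiology and genericity on finite state spaces.

\noindent\textbf{Conclusions.} The theorem reduces to a fact about pooling that goes back to Yule. Tables without association can average to a table with association, but not if they share a margin.
\end{abstract}

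\section{Introduction}

Two hospitals run the same risk model, and the patients it flags die more often at one than at the other. The flagged patients there may be sicker in ways the model misses, or equally sick patients may fare worse there. Can the records tell these explanations apart?

The main theorem of Shahin and colleagues \cite[Theorem~3]{shahin} says that they cannot. If the outcome mechanism is shared by all sites but observed outcome rates differ, a second model with site-specific mechanisms produces exactly the same data. The two models also blame different assumptions for the observed difference.

This note proves that theorem in full from one averaging identity, using no result of \cite{shahin} (Theorem~\ref{thm:main}). The idea is to stop conditioning on the site and to tabulate it alongside the outcome. Sections~\ref{sec:framework} and~\ref{sec:main} contain the whole proof. The later sections show that the same tables give the three propositions that accompany the theorem: on passed tests (Proposition~\ref{prop:split}), binary physiology (Proposition~\ref{prop:binary}), and generic parameters (Proposition~\ref{prop:generic}).

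\section{Background and related work}

\textbf{The original argument.} The only earlier proof we know is that of \cite{shahin}. It defines the second model by its kernels and verifies equivalence by marginalization (Lemma~1 there). It obtains the last clause from a falsification theorem (Theorem~2 there). It then shows that a suitable first model exists, by computing each site's posterior over physiology and proving it monotone in case mix (Proposition~2 and the worked example there). The model class, the assumptions, and the second model, which is part of the theorem's statement, are all due to those authors.

\textbf{Mixtures of contingency tables.} Yule \cite{yule} observed that pooling two populations can associate attributes that are independent in each, and that this requires both attributes to differ in frequency between the populations. Writing an observed table as a product of latent matrices is classical in latent-class analysis \cite{green,anderson}, and treating independence as rank one is standard in algebraic statistics \cite{drton}. We borrow all three ideas.

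\textbf{Relation to known identification results.} Adjusting for a mismeasured mediator is known to leave a spurious direct effect \cite{lecessie,vanderweele}. Matrix factorizations like the one in Section~\ref{sec:det} underlie identification from proxies \cite{kuroki,miao}. Obtaining conditional independence by placing observed variables inside the latent state is a device of Suppes and Zanotti \cite{suppes}, also used in \cite[SI Remark~1]{shahin}. The last step of our proof, like Theorem~2 of \cite{shahin}, is an instance of the contraction property of conditional independence \cite{dawid}; we prove it directly.

\textbf{The gap.} In \cite{shahin} the site is a conditioning variable, so each site averages over physiology with its own weights, and those weights have to be compared. When the site indexes the columns of a table, one set of weights serves every site and never has to be computed. Our contribution is this reduction.

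\section{Formal framework}\label{sec:framework}

\subsection{Variables and data-generating process}

We keep the notation of \cite{shahin}. The site $E$ takes finitely many values, at least two, each with positive probability. Latent physiology $\Zs$, the representation $Z$, and the outcome $Y$ take values in standard Borel spaces, and there are at least two possible outcomes. A value $z$, or \emph{cell}, \emph{occurs} at site $e$ if $P(E=e\mid Z=z)>0$. The cells that occur at every site form the shared support $\Zsh$. Statements about conditional laws hold almost surely; for discrete variables, this means at every value of positive probability.

\begin{definition}[model class]
A model in $\mathcal M$ consists of a latent space and kernels $p(e)$, $p(\zs\mid e)$, $p(y\mid\zs,e)$, and $p(z\mid\zs)$, from which $E,\Zs,Y,Z$ are drawn in turn.
\end{definition}

Conditional distributions exist on standard Borel spaces \cite[Chapter~6]{kallenberg}, so the first three kernels describe an arbitrary law of $(Y,\Zs,E)$. The only restriction is that $Z$ is then drawn from $\Zs$ alone. In particular, any joint law in which $Z$ is a function of $\Zs$ is a model.

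\begin{definition}[equivalence and identifiability]
We write $M_1\sim M_2$ when the two models give $(Y,Z,E)$ the same law. A property is identifiable if equivalent models never disagree about it.
\end{definition}

\subsection{The latent table and the observed table}

For a measurable set $A$ of outcomes and a site $e$, put
\[
L(A,e):=P(Y\in A,\,E=e\mid\Zs),\qquad O(A,e):=P(Y\in A,\,E=e\mid Z).
\]
Outcomes index the rows, sites index the columns, and a plus sign denotes a margin. A table $T$ is a \emph{product} if $T(A,e)=T(A,+)\,T(+,e)$ for all $A$ and $e$. Equivalently, its non-zero columns all normalize to the same outcome law. A table concentrated on one row or one column is a product.

Since $Z$ is drawn from $\Zs$ alone, $L$ is also the conditional law of $(Y,E)$ given $(\Zs,Z)$. The tower property therefore gives
\begin{equation}\label{eq:avg}
O=\mathbb E[\,L\mid Z\,].
\end{equation}

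\subsection{Assumptions}

Table~\ref{tab:dict} restates the relevant conditions, numbered as in \cite{shahin}. Its first two rows are the definition of conditional independence. For the third, $\Zs\indep E\mid Z$ means $P(E=e\mid\Zs,Z)=P(E=e\mid Z)$, and these two quantities are $L(+,e)$ and $O(+,e)$.

\begin{table}[ht]
\centering
\caption{The conditions as properties of the two tables.}\label{tab:dict}
\small
\begin{tabularx}{\linewidth}{@{}llR@{}}
\toprule
Condition & Statement & In terms of tables\\
\midrule
A4 Biological invariance & $Y\indep E\mid\Zs$ & $L$ is a product\\
Observed invariance & $Y\indep E\mid Z$ & $O$ is a product\\
A6b Representation sufficiency & $\Zs\indep E\mid Z$ on $\Zsh$ & $L(+,e)=O(+,e)$ for all $e$ when $Z\in\Zsh$\\
\bottomrule
\end{tabularx}
\end{table}

Assumption~6a (exclusion) holds throughout $\mathcal M$. As in \cite{shahin}, test ordering is absorbed into the channel $p(z\mid\zs)$, whose output does not enter the outcome kernel. Assumption~7 (lossiness) says that $\Zs$ is not almost surely a function of $Z$; it appears only in Proposition~\ref{prop:split}.

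\section{Results}

\subsection{Non-identifiability of biological invariance}\label{sec:main}

Given a model $M_1$, let $M_2$ be obtained by overwriting the variable $\Zs$ with $Z$. Its case mix is $p_{M_1}(z\mid e)$, its outcome kernel is $p_{M_1}(y\mid z,e)$, and its channel is the identity, so it is the collapsed model of \cite{shahin}.

\begin{theorem}[Theorem~3 of Shahin and colleagues]\label{thm:main}
Suppose $M_1\in\mathcal M$ satisfies Assumption~4.

(i) $M_2$ belongs to $\mathcal M$, is equivalent to $M_1$, and satisfies Assumptions~6a and~6b.

(ii) $M_2$ satisfies Assumption~4 exactly when, in each cell $z$, the law $p_{M_1}(y\mid z,e)$ is common to all sites at which $z$ occurs. With two sites, only cells in $\Zsh$ matter.

(iii) If the condition in (ii) fails, the equivalent models $M_1$ and $M_2$ disagree about Assumption~4. Such $M_1$ exist, so Assumption~4 is not identifiable.

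(iv) If the condition fails on $\Zsh$, then $M_1$ violates Assumption~6b. The same data then arise from a failure of Assumption~6b alone, in $M_1$, and of Assumption~4 alone, in $M_2$.
\end{theorem}

\begin{proof}
(i) In $M_2$, $Z$ is a function of the latent state, so $M_2$ lies in $\mathcal M$ and satisfies 6a. The variables $(Y,Z,E)$ are untouched, so $M_2\sim M_1$. Its two tables coincide, $L=O$, which gives 6b.

(ii) Since $L=O$ in $M_2$, Assumption~4 holds there exactly when $O$ is a product. With two sites, $O$ has only one non-zero column outside $\Zsh$.

(iii) The disagreement follows from (i) and (ii). For existence, take any dependent pair $(Y,E)$, set $\Zs:=Y$, and let $Z$ be constant. Then $L$ is concentrated on one row and is a product, while $O$ is the law of $(Y,E)$ and is not.

(iv) In $M_1$ the table $L$ is a product. If 6b also held, then on the event $\{Z\in\Zsh\}$ its site margin would be $O(+,e)$, a function of $Z$. On that event Eq.~\eqref{eq:avg} would give
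\[
O(A,e)=\mathbb E\bigl[L(A,+)\,O(+,e)\bigm|Z\bigr]=O(A,+)\,O(+,e),
\]
so the condition in (ii) would hold on $\Zsh$.
\end{proof}

The example in (iii) does not rely on a lack of overlap. If $(Y,E)$ is discrete with full support, every latent state has positive probability at every site.

\subsection{Splitting a table makes a passed test inconclusive}

The collapsed model leaves each observed table whole. Splitting the tables instead can create invariance or destroy it.

\begin{proposition}[which observed laws are ambiguous]\label{prop:split}
Let $P$ be a law of $(Y,Z,E)$ on finite alphabets.

(i) Some model generates $P$ and satisfies Assumption~4.

(ii) Suppose a cell $z_0$ occurs at distinct sites $e_0$ and $e_1$, and $Y$ is not constant given $(z_0,e_0)$. Then some model generates $P$, satisfies Assumptions~6a, 6b, and~7, and violates Assumption~4.

(iii) Models generating $P$ can disagree about Assumption~4 if and only if, in some cell, $O$ has at least two non-zero rows and at least two non-zero columns.
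\end{proposition}

\begin{proof}
(i) Take $\Zs:=(Z,Y)$. Each latent table is concentrated on one row.

(ii) Take $\Zs:=(Z,W)$, with $W$ constant outside the cell $z_0$. Inside that cell, let $W$ equal $Y$ at site $e_0$, and let it be a fresh draw from $p(y\mid z_0,e_0)$ at other sites. Given $Z$, the law of $W$ does not depend on the site, which gives 6b. In the cell $z_0$, $W$ takes at least two values, which gives Assumption~7. For each such value $w$, the outcome law in state $(z_0,w)$ is the point mass at $w$ at site $e_0$ and is $p(y\mid z_0,e_1)$ at site $e_1$. These agree for at most one $w$, so Assumption~4 fails.

(iii) By (i), the question is whether some model generating $P$ violates Assumption~4. A latent table that is not a product has two non-zero rows and two non-zero columns. By Eq.~\eqref{eq:avg}, so does any observed table in which it has positive weight. Conversely, take an observed table of that shape. If it is not a product, use $\Zs:=Z$. If it is a product, each non-zero column has at least two non-zero entries, and (ii) applies.
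\end{proof}

Part~(i), with its construction, is SI Remark~1 of \cite{shahin}. Part~(ii) contains their Proposition~1, and it requires neither a binary outcome nor that the test be passed.

\subsection{One determinant gives the binary and generic conditions}\label{sec:det}

Fix a cell $z$ of a discrete representation, two sites $e$ and $e'$, and an outcome value labeled~$1$. Let $N_z$ be the $2\times2$ matrix whose column for $s=e,e'$ has entries $P(Y=1,Z=z\mid s)$ and $P(Y\neq1,Z=z\mid s)$. When $z$ occurs at both sites, write $\Delta(z):=P(Y=1\mid z,e)-P(Y=1\mid z,e')$. Factoring out the column sums gives
\begin{equation}\label{eq:det}
\det N_z=p(z\mid e)\,p(z\mid e')\,\Delta(z).
\end{equation}

\begin{proposition}[binary physiology]\label{prop:binary}
Let Assumption~4 hold with $\Zs\in\{0,1\}$. Put $\mu_k:=P(Y=1\mid\Zs=k)$, $q_s:=P(\Zs=1\mid s)$, $a_z:=p(z\mid\Zs=1)$, and $b_z:=p(z\mid\Zs=0)$. If $z$ occurs at both sites, then
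\begin{equation}\label{eq:gap}
\Delta(z)=\frac{(\mu_1-\mu_0)\;a_zb_z\;(q_e-q_{e'})}{p(z\mid e)\,p(z\mid e')}.
\end{equation}
Thus $\Delta(z)\neq0$ exactly when $\mu_1\neq\mu_0$, $a_zb_z>0$, and $q_e\neq q_{e'}$.
\end{proposition}

\begin{proof}
Summing over the two latent states gives
\begin{equation}\label{eq:factor}
N_z=\begin{pmatrix}\mu_1&\mu_0\\1-\mu_1&1-\mu_0\end{pmatrix}
\begin{pmatrix}a_z&0\\0&b_z\end{pmatrix}
\begin{pmatrix}q_e&q_{e'}\\1-q_e&1-q_{e'}\end{pmatrix}.
\end{equation}
Take determinants and use Eq.~\eqref{eq:det}.
\end{proof}

The three conditions of \cite[Proposition~2]{shahin} therefore say that these three matrices are invertible.

\begin{proposition}[genericity]\label{prop:generic}
Fix $p(e)$ and finite alphabets of size at least two. Among models satisfying Assumption~4, the parameters for which $p(y\mid z,e)$ is free of $e$ on $\Zsh$ form a Lebesgue null set.
\end{proposition}

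\begin{proof}
The parameters $p(\zs\mid e)$, $p(z\mid\zs)$, and $p(y\mid\zs)$ range over a product of simplices, whose boundary is null. In the interior every cell is shared, so invariance forces $\det N_z=0$. This determinant is a polynomial in the free parameters. It is not identically zero: concentrate the case mix on two latent states and choose the three matrices in Eq.~\eqref{eq:factor} invertible. The zero set of a non-zero real polynomial is Lebesgue null \cite{okamoto}.
\end{proof}

The polynomial method here is that of \cite[Proposition~3]{shahin} and, earlier, Meek \cite{meek}. The factorization replaces the numerical example used in \cite{shahin} to show that the polynomial is non-zero.

\subsection{A worked instance}

The sepsis example of \cite{shahin} has $(\mu_1,\mu_0)=(0.8,0.2)$, $(a_1,b_1)=(0.9,0.1)$, and case mix $0.7$ at one site and $0.3$ at the other. Among 1000 patients per site, the expected counts of flagged patients, with deaths in the first row, are
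\[
\underbrace{\begin{pmatrix}504&216\\126&54\end{pmatrix}}_{\text{septic}}
+\underbrace{\begin{pmatrix}6&14\\24&56\end{pmatrix}}_{\text{not septic}}
=\underbrace{\begin{pmatrix}510&230\\150&110\end{pmatrix}}_{\text{observed}}.
\]
Each summand has proportional columns, and the sum does not. The model $M_1$ regards the summands as latent states, whereas $M_2$ regards the sum as one state. Eq.~\eqref{eq:gap} returns the reported gap, $(0.6)(0.09)(0.4)/(0.66\times0.34)=18/187$.

\section{Discussion}

Table~\ref{tab:compare} lists what the change of viewpoint removes. No site-specific posterior over physiology is computed anywhere. The proof of Theorem~\ref{thm:main} needs no auxiliary theorem, supplies its own example, and covers continuous variables as written.

\begin{table}[ht]
\centering
\caption{The two arguments, step by step.}\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}lRR@{}}
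\toprule
Step & Shahin and colleagues & This note\\
\midrule
$M_2\sim M_1$ & Kernels, a convention for empty cells, and marginalization & The observed variables are unchanged\\
$M_1$ violates 6b & A separate theorem with three substitutions & A common margin factors out of Eq.~\eqref{eq:avg}\\
A suitable $M_1$ exists & Bayes' rule and a binary model & $\Zs=Y$, with $Z$ constant\\
Passed test & Site-specific perturbations chosen to cancel & One fresh draw, with no parameters\\
Binary conditions & A degenerate case and a derivative & One determinant\\
Genericity & A polynomial and a numerical example & The same determinant\\
\bottomrule
\end{tabularx}
\end{table}

\section{Limitations}

The original proof is already short and elementary, so the saving is in auxiliary results and calculations. Our comparison rests on the main text of \cite{shahin}, including its summaries of supplementary proofs. Propositions~\ref{prop:split} and~\ref{prop:generic} assume finite alphabets, as their counterparts do, and Proposition~\ref{prop:split} uses the freedom to choose the latent space. We do not treat the separate results of \cite{shahin} on information decomposition and routine measurements.

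\section{Conclusion}

Biological invariance says that the latent tables are products, and the data show only their averages. An average that is not a product may come from products with different site margins, or it may be a latent table itself. These two readings are the two models of the non-identifiability theorem.

\section*{Declarations}

\paragraph{Data and code availability.} This note uses neither data nor code. The parameters of the worked instance come from \cite{shahin}.

\end{document}
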